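\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{tablex}[theorem]{Table}
\newenvironment{proof}[1][Proof]{\par\vspace{1ex}\noindent{\bf #1.}\ }
  {\hfill$\Box$\par\vspace{1ex}}
\def\paragraph#1{\vspace{1ex}\noindent{\bf #1.}}
\def\Mn{M_{norm}}
\def\X{{\cal X}}
\def\KL{{\rm KL}}

\begin{document}

\title{\sc On the Random Sequences of\\ Solomonoff's Normalized Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A sequence is Martin-L\"of random for a computable measure $\mu$ iff $M/\mu$ is
bounded along it, where $M$ is Solomonoff's universal semimeasure. We ask which
sequences are random when the normalized prior $\Mn$ takes the place of $M$. The
resulting notion does not depend on the universal machine. It singles out exactly
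those Martin-L\"of random sequences on which the total prediction error of $M$,
measured in relative entropy, is finite. On all of them $M$ and $\Mn$ converge to
$\mu$, in difference and in on-sequence ratio. So $\Mn$, unlike $M$, predicts every
sequence that it regards as random. For the fair coin the notion lies strictly
between Martin-L\"of randomness and 2-randomness, and normalization detects the
halting problem $0'$: the ratio $\Mn/M$ is unbounded on every Martin-L\"of random
sequence that computes $0'$, and the Turing degrees of Martin-L\"of random sequences
on which it grows exponentially are exactly the degrees that compute $0'$. The
exponential threshold is sharp. Finally, for the fair coin, Martin-L\"of randomness
relative to an oracle implies the new notion only if it implies 2-randomness.
\end{abstract}

\section{Introduction}\label{secIntro}

To predict a sequence in the Bayesian way, one fixes a prior on strings and reports
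the conditional probability of the next symbol. Solomonoff's prior $M(x)$ is the
probability that a universal machine with random input prints a string beginning
with $x$. Its predictions approach those of any computable measure $\mu$ with
$\mu$-probability one \cite{Sol78}. The same prior tells us which individual
sequences are typical: by Levin's theorem \cite{Lev73}, a sequence is Martin-L\"of
(M.L.) random for $\mu$ iff $M/\mu$ stays bounded along it. One would like these two
roles to fit together, so that $M$ predicts every sequence which it certifies as
random. They do not. Hutter \cite{Hut03} found a gap in the published proofs, Hutter
and Muchnik \cite{HM07} gave a counterexample for one universal semimeasure, and
Lattimore and Hutter \cite{LH15} showed that every Solomonoff prior, normalized or
not, fails on some M.L.\ random sequence. The positive results of \cite{HM07,Mil20}
keep the randomness notion and change the predictor.

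Two objects appear in \cite{Hut03} without being combined. One is the normalized
prior $\Mn$, which is Solomonoff's own choice and supplies an approximable
\emph{measure} that dominates all enumerable semimeasures. The other is
$\mu/\xi$-randomness, which is Levin's criterion with an arbitrary prior $\xi$ in
place of $M$. It is natural to put them together.
\begin{quote}\em
Which sequences are $\mu/\Mn$-random, and how much can $\Mn$ gain over $M$ on a
Martin-L\"of random sequence?
\end{quote}
One might expect M.L.\ randomness again, or else an accident of the reference
machine, since the constants which relate two machines need not survive infinitely
many normalizations.

The purpose of this work is to show that neither happens. For every computable $\mu$
we obtain a machine independent notion, which we characterize by the total error of
$M$, and for which the desired convergence theorem is true. For the fair coin we show
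that the gain of normalization is governed by the halting problem. An M.L.\ random
sequence that computes $0'$ is compressed by $\Mn$ by an unbounded number of bits. An
M.L.\ random sequence that is compressed at a positive rate computes $0'$, and no
computable sublinear rate of the form $n/g(n)$, with $g$ nondecreasing and unbounded,
has this consequence.

\paragraph{Contents}
Section \ref{secPrior} introduces $M$, $\Mn$, and the defect of a semimeasure.
Section \ref{secRand} defines normalized randomness and characterizes it.
Section \ref{secConv} proves posterior convergence on normalized random sequences.
Section \ref{secHalt} relates the growth of $\Mn/M$ to the halting problem.
Section \ref{secOther} compares the notion with established ones.
Section \ref{secConc} lists what remains open.

\paragraph{Notation}
Strings $x,y,z$ and infinite sequences $\omega,\alpha$ are over a finite alphabet
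$\X$. We write $\epsilon$ for the empty string, $l(x)$ for length,
$\omega_{1:n}=\omega_1...\omega_n$, and $\omega_{<t}=\omega_{1:t-1}$. The prefix
relation is $\preceq$, and $[x]$ is the set of sequences extending $x$. The fair coin
measure on binary sequences is $\lambda$, and $\lambda(C|x)=\lambda(C\cap[x])/\lambda(x)$.
A real function is \emph{enumerable} if it is lower semicomputable, \emph{computable}
if it can be computed to any given precision, and \emph{approximable} if it is a limit
of a computable sequence. $K$ is prefix complexity, $K^A$ its version with oracle $A$,
and r.e.\ means recursively enumerable.

\section{The Priors $M$ and $\Mn$}\label{secPrior}

\begin{definition}[Semimeasures and their defect]
A function $\nu:\X^*\to[0,1]$ is a semimeasure if its defect
\[
  \partial\nu(x)\;:=\;\nu(x)-\sum_{a\in\X}\nu(xa)
\]
is nonnegative for all $x$. It is a measure if $\partial\nu=0$ and $\nu(\epsilon)=1$.
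We write $\nu(a|x)=\nu(xa)/\nu(x)$.
\end{definition}

\noindent Throughout, $M$ is a \emph{Solomonoff prior}. That is, $M(\epsilon)=1$, and
$M(x)=\sum_iw_i\nu_i(x)$ for $x\neq\epsilon$, where $\nu_1,\nu_2,...$ is an effective
list of all enumerable semimeasures and the weights $w_i>0$ are enumerable with sum at
most one. These are the output distributions of the monotone machines that are
universal by adjunction \cite[Th.14]{WSH11}. In machine terms, $\partial M(x)$ is the
probability that the machine prints $x$ and nothing more, whether or not it halts.

Since $\partial$ is linear, every enumerable semimeasure $\nu$ has a constant
$w_\nu>0$ such that
\begin{equation}\label{dom}
  M(x)\geq w_\nu\,\nu(x)\qquad\mbox{and}\qquad
  \partial M(x)\geq w_\nu\,\partial\nu(x)\qquad\mbox{for all }x.
\end{equation}
The second inequality underlies arguments in \cite{WSH11,LH15}. It is the reason why
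we work with Solomonoff priors and not with arbitrary dominant semimeasures.

The \emph{normalized prior} is the measure with conditionals
\[
  \Mn(a|x)\;:=\;M(xa)\Big/\sum_{b\in\X}M(xb).
\]
It is computable from $0'$, hence approximable. Along a sequence $\omega$ put
$\gamma_t:=\partial M(\omega_{<t})/M(\omega_{<t})<1$. The \emph{gain of normalization} is
\begin{equation}\label{gain}
  R_n(\omega)\;:=\;\ln\frac{\Mn(\omega_{1:n})}{M(\omega_{1:n})}
  \;=\;-\sum_{t=1}^n\ln(1-\gamma_t).
\end{equation}
It is nonnegative and nondecreasing in $n$. That normalization changes $M$ by more
than a constant factor is a result of Solovay reported in \cite{LV97}. It also matters
for the prediction of selected bits \cite{LHG11}; see \cite{BK26} for recent work on
that problem.

\section{Randomness of Individual Sequences}\label{secRand}

Let $\mu$ be a computable measure. We only consider sequences all of whose prefixes
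have positive $\mu$-probability. The others are not random in any sense used below.
We abbreviate $d(x):=M(x)/\mu(x)$, so that $d\geq w_\mu$. The following criteria are
due to Levin, Schnorr and G\'acs; see \cite[Sec.2]{BGHRS11}. They remain valid
relative to any oracle.

\begin{theorem}[Martin-L\"of random sequences]\label{thML}
Each of the following is equivalent to $\omega$ being $\mu$.M.L.\ random:
\[
  \sup_n d(\omega_{1:n})<\infty,\qquad \liminf_n d(\omega_{1:n})<\infty,\qquad
  \sup_n 2^{-K(\omega_{1:n})}/\mu(\omega_{1:n})<\infty.
\]
\end{theorem}

\noindent We now take $\xi=\Mn$ in the definition of $\mu/\xi$-randomness
\cite[Def.8]{Hut03}.

\begin{definition}[Normalized random sequences]
A sequence $\omega$ is $\mu$-normalized random ($\mu$.N.\ random) if
\[
  D(\omega)\;:=\;\sup_{n\geq0}\frac{\Mn(\omega_{1:n})}{\mu(\omega_{1:n})}\;<\;\infty.
\]
\end{definition}

\noindent By (\ref{gain}) this says that $\omega$ is $\mu$.M.L.\ random and that
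$R_n(\omega)$ is bounded. To analyze the second condition we use, for a semimeasure
$\nu$ and $n\leq\infty$, the \emph{accumulated defect}
\[
  T_n^\nu(\omega):=\sum_{t=1}^n\frac{\partial\nu(\omega_{<t})}{\mu(\omega_{<t})},
  \qquad T_n:=T_n^M .
\]
This is the increasing part in Doob's decomposition of the supermartingale $\nu/\mu$.
Its $\mu$-expectation is at most $\sum_x\partial\nu(x)\leq1$. The instantaneous error
of $M$ is measured by $\KL_t:=\KL(\omega_{<t})$, where
\[
  \KL(x)\;:=\sum_{a:\,\mu(a|x)>0}\mu(a|x)\ln\frac{\mu(a|x)}{M(a|x)}.
\]

\begin{theorem}[Characterization of normalized randomness]\label{thChar}
For a computable measure $\mu$ the following are equivalent:
\begin{itemize}\itemsep0pt
\item[$i)$] $\omega$ is $\mu$.N.\ random.
\item[$ii)$] $T_\infty(\omega)<\infty$.
\item[$iii)$] $T^\nu_\infty(\omega)<\infty$ for every enumerable semimeasure $\nu$.
\item[$iv)$] $\omega$ is $\mu$.M.L.\ random and $\sum_t\KL_t<\infty$.
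\end{itemize}
In particular, the set of $\mu$.N.\ random sequences has $\mu$-measure one and is the
same for all Solomonoff priors.
\end{theorem}

\noindent Condition $(ii)$ should be compared with the ample excess lemma
\cite{MY08,BGHRS11}, by which $\omega$ is $\mu$.M.L.\ random iff
$\sum_n2^{-K(\omega_{1:n})}/\mu(\omega_{1:n})<\infty$. There one sums the chance that
a machine prints a prefix of $\omega$ and \emph{halts}. Here one sums the chance that
it prints a prefix and \emph{falls silent}. The theorem follows from four estimates.

\begin{lemma}[Bounds on the accumulated defect]\label{lemT}
For all $\omega$ and $n$:
\begin{itemize}\itemsep0pt
\item[$a)$] $w_\nu T_n^\nu\leq T_n$ for every enumerable semimeasure $\nu$.
\item[$b)$] $w_\mu R_n\leq T_n$. If $d\leq c$ along $\omega$, then also $T_n\leq cR_n$.
\item[$c)$] $T_\infty\leq D$.
\item[$d)$] $R_n\leq\sum_{t\leq n}\KL_t\leq c_\mu T_n$, where $c_\mu$ depends only on
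$\mu$ and $M$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ is (\ref{dom}). For the rest note that $T_n=\sum_{t\leq n}d(\omega_{<t})\gamma_t$.

$(b)$ Dominance gives
$1-\gamma_t=\sum_aM(\omega_{<t}a)/M(\omega_{<t})\geq w_\mu/d(\omega_{<t})$. Hence
\[
  \gamma_t\;\leq\;-\ln(1-\gamma_t)\;\leq\;\frac{\gamma_t}{1-\gamma_t}
  \;\leq\;\frac{d(\omega_{<t})\gamma_t}{w_\mu},
\]
and both claims follow by summation.

$(c)$ By (\ref{gain}), $d(\omega_{<t})\leq D\prod_{s<t}(1-\gamma_s)$. The series
$\sum_t\gamma_t\prod_{s<t}(1-\gamma_s)$ telescopes and is at most $1$.

$(d)$ Jensen's inequality gives $\KL_t\geq-\ln\sum_aM(a|\omega_{<t})=-\ln(1-\gamma_t)\geq0$,
which is the lower bound. For the upper bound we show that the error of $M$ is itself
the defect of an enumerable semimeasure. Fix a rational $0<w<w_\mu\leq1$ and let
\[
  \nu(x)\;:=\;\frac{\mu(x)}{\ln(1/w)}\,\ln\frac{M(x)}{w\mu(x)},
\]
with $\nu(x):=0$ if $\mu(x)=0$. Then $\nu\geq0$ and $\nu(\epsilon)=1$. The chain rule
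gives
\[
  \partial\nu(x)=\mu(x)\KL(x)/\ln(1/w)\geq0\qquad\mbox{if }\mu(x)>0,
\]
and $\partial\nu(x)=0$ otherwise. The map
$(m,u)\mapsto u\max\{0,\ln(m/(wu))\}$, with value $0$ if $mu=0$, is computable on
$[0,1]^2$ and nondecreasing in $m$. So $\nu$ is an enumerable semimeasure, and $(a)$
gives the claim with $c_\mu=\ln(1/w)/w_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thChar}]
$(i)\Rightarrow(ii)$ is Lemma \ref{lemT}$(c)$. $(ii)\Leftrightarrow(iii)$ follows from
Lemma \ref{lemT}$(a)$ and the enumerability of $M$. Assume $(iii)$. The enumerable
semimeasure $\nu(x):=\sum_y2^{-K(xy)}$ has defect $2^{-K(x)}$, so $\omega$ is
$\mu$.M.L.\ random by Theorem \ref{thML}. Together with Lemma \ref{lemT}$(d)$ this
gives $(iv)$. If $(iv)$ holds, then $d$ is bounded along $\omega$, and $R_n$ is bounded
by Lemma \ref{lemT}$(d)$. This is $(i)$. Finally, $(ii)$ holds almost surely because
$T_\infty$ has finite expectation, and $(iii)$ does not mention $M$.
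\end{proof}

\section{Posterior Convergence}\label{secConv}

Vovk \cite{Vov87} proved that two computable measures have summable Hellinger distance
along every sequence that is random for both. As explained in \cite[Sec.7]{Hut03},
his theorem does not apply to $M$, and earlier attempts to prove convergence of $M$
assumed that $M/\mu$ has a limit wherever it is bounded. Both conclusions hold if the
boundedness hypothesis is placed on $\Mn$.

\begin{theorem}[Convergence on normalized random sequences]\label{thConv}
Let $\mu$ be a computable measure, let $\omega$ be $\mu$.N.\ random, and let $\xi$ be
$M$ or $\Mn$. Then:
\begin{itemize}
\item[$i)$] $\displaystyle\sum_{t=1}^\infty\sum_{a\in\X}
  \Big(\sqrt{\xi(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})}\Big)^2\leq c_\mu D(\omega)$.
  In particular $\xi(a|\omega_{<t})-\mu(a|\omega_{<t})\to0$ for every $a$.
\item[$ii)$] For every enumerable semimeasure $\nu$, the ratio
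  $\nu(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite limit.
\item[$iii)$] $\xi(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite positive limit, and
  $\xi(\omega_t|\omega_{<t})/\mu(\omega_t|\omega_{<t})\to1$.
\end{itemize}
\end{theorem}

\noindent So $\xi=\Mn$ converges to $\mu$ on every $\mu/\xi$-random sequence, for all
computable $\mu$ at once, whereas $\xi=M$ does not \cite{LH15}. The idea for $(ii)$ is
a variant of Doob's upcrossing strategy that discards its winnings. The usual strategy
does not preserve enumerability, but this variant is monotone in $\nu$.

\begin{proof}
$(i)$ Let $p$ be a probability vector and $q$ a positive vector with sum at most $1$.
From $\ln u\geq2(1-u^{-1/2})$ we get
\[
  \sum_ap_a\ln\frac{p_a}{q_a}\;\geq\;2-2\sum_a\sqrt{p_aq_a}
  \;\geq\;\sum_a(\sqrt{p_a}-\sqrt{q_a})^2 .
\]
Since $\xi(a|x)\geq M(a|x)$, the $t$-th term in $(i)$ is at most $\KL_t$. Now apply
Lemma \ref{lemT}$(d)$ and $(c)$.

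$(ii)$ The ratio is bounded by dominance. If it has no limit, there are rationals
$0<p<q$ such that it is infinitely often below $p$ and infinitely often above $q$.
Call $x$ \emph{cheap} if it has a prefix $y$ such that
\[
  \nu(y)\leq p\mu(y)\qquad\mbox{and}\qquad
  \nu(z)\leq q\mu(z)\ \mbox{ for all }y\preceq z\preceq x.
\]
The strings that are not cheap form an r.e.\ set. Hence the function defined by
$\rho(\epsilon):=1$ and
\[
  \rho(xa):=\begin{cases}\min\{\nu(xa)/q,\ \mu(xa)\}&\mbox{if $x$ is cheap},\\
                          \mu(xa)&\mbox{otherwise}\end{cases}
\]
is enumerable. We check that it is a semimeasure. If $x$ is cheap, then
$\nu(x)/q\leq\mu(x)$, so $\rho(x)\geq\nu(x)/q\geq\sum_a\rho(xa)$. If $x$ is not cheap,
then $\rho(x)=\mu(x)=\sum_a\rho(xa)$. The first equality needs an argument only when
the parent of $x$ is cheap, and in that case $\nu(x)>q\mu(x)$.

Suppose $x$ is cheap and its parent is not. Then $\rho(x)=\mu(x)$, and the witness $y$
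must be $x$ itself. Therefore
\[
  \partial\rho(x)\;\geq\;\mu(x)-\nu(x)/q\;\geq\;(1-p/q)\,\mu(x).
\]
Infinitely many prefixes of $\omega$ are cheap and infinitely many are not, so this
case occurs infinitely often. Thus $T^\rho_\infty(\omega)=\infty$, contrary to
Theorem \ref{thChar}.

$(iii)$ By $(ii)$, $d(\omega_{1:n})$ has a finite limit, which is at least $w_\mu$.
The gain $R_n$ is nondecreasing and bounded, so $\Mn/\mu=d\,e^{R_n}$ has a finite
positive limit as well. The quotient of consecutive terms then tends to $1$.
\end{proof}

\section{Normalization and the Halting Problem}\label{secHalt}

From now on $\X=\{0,1\}$ and $\mu=\lambda$, and we drop $\mu$ from the names of the
randomness notions. On an M.L.\ random sequence,
\[
  \ln\big(2^n\Mn(\omega_{1:n})\big)\;=\;R_n(\omega)+O(1).
\]
So $R_n$ is the amount by which $\Mn$ compresses a sequence that $M$ cannot compress.
Recall that $\omega$ is \emph{low} if its own halting problem is computable from $0'$.
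A low sequence does not compute $0'$.

\begin{theorem}[Gain of normalization]\label{thHalt}
For the fair coin the following holds:
\begin{itemize}
\item[$i)$] If $\omega$ is M.L.\ random and computes $0'$, then $R_n(\omega)\to\infty$.
\item[$ii)$] If $\omega$ is M.L.\ random and $\liminf_nR_n(\omega)/n>0$, then $\omega$
  computes $0'$.
\item[$iii)$] Every Turing degree that computes $0'$ contains an M.L.\ random $\omega$
  with $\liminf_nR_n(\omega)/n>0$.
\item[$iv)$] For every computable, positive, nondecreasing and unbounded $g$ there is a
  low M.L.\ random $\omega$ with $R_n(\omega)\geq n/g(n)$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{tablex}[Growth of $R_n$ on M.L.\ random fair coin sequences]
The entries summarize Theorem \ref{thHalt} and Theorem \ref{thOther}$(i)$ below.
\begin{center}\rm
\begin{tabular}{|l||l|l|}\hline
$\omega$ & always & attained by some $\omega$\\ \hline\hline
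computes $0'$ & $R_n\to\infty$ & linear growth, in each such degree\\ \hline
does not compute $0'$ & $\liminf R_n/n=0$ & $R_n\geq n/g(n)$; also $R_n=O(1)$\\ \hline
is 2-random & $R_n=O(1)$ & \\ \hline
\end{tabular}
\end{center}
\end{tablex}

\noindent We use the following standard facts \cite{DH10}. An M.L.\ random sequence
obeys the strong law of large numbers, and it lies in only finitely many members of
any uniformly effectively open family with summable measures. There is a nonempty
effectively closed set of M.L.\ random sequences, and an effectively closed null set
contains none. These facts relativize.

Lower bounds on $R_n$ come from trees. Let $S$ be an r.e.\ set of strings that is
closed under prefixes. Put $\nu_S(x):=\lambda(x)$ for $x\in S$ and $\nu_S(x):=0$
otherwise. This is an enumerable semimeasure. If $\omega_{1:n}\in S$, then
\begin{equation}\label{tree}
  T_n^{\nu_S}(\omega)\;=\;\tfrac12\,\#\{t\leq n:\ \omega_{<t}\bar\omega_t\notin S\},
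\end{equation}
where $\bar\omega_t=1-\omega_t$. By Lemma \ref{lemT}$(a,b)$, for every M.L.\ random
$\omega$ and every enumerable semimeasure $\nu$ there is a $\kappa>0$ with
\begin{equation}\label{RT}
  R_n(\omega)\;\geq\;\kappa\,T_n^\nu(\omega)\qquad\mbox{for all }n.
\end{equation}
Call $\omega$ \emph{left-enumerable} if the set $S$ of all $x$ that are
lexicographically at most $\omega_{1:l(x)}$ is r.e. Examples are Chaitin's $\Omega$
and the leftmost point of any nonempty effectively closed set. For this $S$, every zero
of $\omega$ is counted in (\ref{tree}), which gives the next lemma. Cutting a
semimeasure along a leftmost random sequence is the device of \cite{HM07,LH15}, and we
regard the lemma as implicit in \cite{LH15}.

\begin{lemma}[Left-enumerable sequences]\label{lemLeft}
If $\omega$ is left-enumerable and M.L.\ random, then $R_n(\omega)$ and $T_n(\omega)$
grow at least linearly in $n$.
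\end{lemma}

\noindent Part $(i)$ of Theorem \ref{thHalt} can be deduced from Theorem
\ref{thConv}$(ii)$ and the work of Bienvenu, H\"olzl, Miller and Nies on Lebesgue
density \cite{BHMN14}; see also \cite{MNZ16}. We give a short direct proof based on
Ku\v cera's iteration argument \cite{Kuc85}. The proof of $(ii)$ is in the spirit of
difference tests \cite{FN11}. For $(iii)$ we use Ku\v cera--G\'acs coding
\cite{Kuc85,Gac86} in the martingale form of \cite{MM04}, and for $(iv)$ the low basis
construction \cite{JS72}.

\begin{proof}[Proof of Theorem \ref{thHalt}$(i)$]
We first record the iteration argument.
\begin{quote}
$(*)$ Let $W_x\subseteq[x]$ be effectively open uniformly in $x$, with
$\lambda(W_x|x)\leq q<1$. Then $\omega\notin W_x$ for infinitely many prefixes $x$ of
$\omega$.
\end{quote}
Indeed, suppose that $\omega\in W_x$ for all prefixes $x$ of length at least $n$.
Enumerate each $W_x$ as a disjoint union of cylinders. Start with $[\omega_{1:n}]$, and
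$k$ times replace each current cylinder $[x]$ by the cylinders of $W_x$. The result is
effectively open uniformly in $k$, has measure at most $q^k$, and contains $\omega$.
This contradicts M.L.\ randomness.

Since $\omega$ computes $0'$, from an index of an r.e.\ set $E$ of strings we can
compute an oracle program $\Gamma$ such that $\Gamma^\omega$ is the characteristic
function of $E$. Let $U_x:=\{\alpha\in[x]:\Gamma^\alpha(x)=0\}$. By the recursion
theorem we may choose $E$ so that
\[
  E=\{x:\lambda(U_x|x)>\tfrac12\}.
\]
The effectively open set $V:=\bigcup_{x\in E}U_x$ does not contain $\omega$.

Let $W_x$ be $U_x$, with its enumeration stopped before its conditional measure in
$[x]$ exceeds $\frac12$. If a prefix $x$ of $\omega$ is not in $E$, then
$\omega\in U_x=W_x$. By $(*)$, infinitely many prefixes $x$ are in $E$, and these have
$\lambda(V|x)>\frac12$.

Next let $V_s$ be the clopen approximations of $V$ from inside. Put
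$W_x:=[x]\setminus V_s$ for the first $s$ with $\lambda(V_s|x)>\frac14$, and
$W_x:=\emptyset$ if there is no such $s$. By $(*)$, infinitely many prefixes $x$ of
$\omega$ have $\lambda(V|x)\leq\frac14$.

So $\nu(x):=\lambda(V\cap[x])$ is an enumerable semimeasure for which $\nu/\lambda$
diverges along $\omega$. By Theorem \ref{thConv}$(ii)$, $\omega$ is not N.\ random. As
it is M.L.\ random, $R_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thHalt}$(ii)$]
Let $M_s$ be uniformly computable rational-valued semimeasures increasing to $M$. To
obtain them, take nonnegative rational approximations $\phi_s\nearrow M$ that vanish
on strings longer than $s$. Set $M_s(x):=0$ for $l(x)>s$, and otherwise
$M_s(x):=\max\{\phi_s(x),M_s(x0)+M_s(x1)\}$. Along $\omega$ we have
$T_n^{M_s}=T^+_{n,s}-T^-_{n,s}$, where
\[
  T^+_{n,s}:=\sum_{t\leq n}\frac{M_s(\omega_{<t})}{\lambda(\omega_{<t})},\qquad
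  T^-_{n,s}:=\sum_{t\leq n}\frac{M_s(\omega_{<t}0)+M_s(\omega_{<t}1)}{\lambda(\omega_{<t})}.
\]
Both are nondecreasing in $s$. Their limits $T_n^+$ and $T_n^-$ have difference $T_n$.

By Lemma \ref{lemT}$(b)$ there is a rational $\delta>0$ with $T_n\geq2\delta n$ for
large $n$. The number $a:=\limsup_nT^+_n/n$ is finite, because $\omega$ is M.L.\
random. Fix a rational $r$ with $a-\delta<r<a$, and $n_0$ such that
\[
  T_n\geq2\delta n\qquad\mbox{and}\qquad T_n^+<(r+\delta)n\qquad\mbox{for all }n\geq n_0.
\]
If $n\geq n_0$ and $T^+_{n,s}>rn$, then for every $s'\geq s$
\begin{equation}\label{stable}
  T_n^{M_{s'}}\;\geq\;T^+_{n,s}-T_n^-\;=\;T_n-(T_n^+-T^+_{n,s})\;>\;\delta n.
\end{equation}

If $m$ enters $0'$ at stage $s'$, let $G_m:=\{\alpha:T_\infty^{M_{s'}}(\alpha)>2^m\}$.
If $m\notin0'$, let $G_m:=\emptyset$. These sets are uniformly effectively open, and
$\lambda(G_m)\leq2^{-m}$ by Markov's inequality. So $\omega$ lies in only finitely many
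of them.

Given $m$ and the oracle $\omega$, search for $n\geq n_0$ and $s$ with $\delta n>2^m$
and $T^+_{n,s}>rn$. The search succeeds because $r<a$. If $m$ entered $0'$ after stage
$s$, then (\ref{stable}) would give $\omega\in G_m$. Hence, for all but finitely many
$m$, we have $m\in0'$ iff $m$ has entered by stage $s$. So $\omega$ computes $0'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thHalt}$(iii)$]
Let $n_k:=4^k-1$ and $c_k:=2-2^{-k}$ for $k\geq0$. Block $k$ consists of the positions
$n_k<t\leq n_{k+1}$. Call a string $x$ of length $n_k$ \emph{admissible} if
$d(x)\leq c_k$. Inadmissibility is r.e., and $\epsilon$ is admissible. If $x$ is
admissible, Markov's inequality shows that a fraction of at least
$1-c_k/c_{k+1}>2^{-k-2}$ of its extensions of length $n_{k+1}$ is admissible. So the
leftmost and the rightmost admissible extension differ within the first $k+2$
positions of block $k$.

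Let $A$ be a set that computes $0'$. Build $\omega$ block by block, taking the leftmost
admissible extension if $k\notin A$ and the rightmost if $k\in A$. Then $\omega$ is
M.L.\ random by Theorem \ref{thML}, and it is computable from $A$. Conversely $\omega$
computes $A$: wait until all extensions to the left of the chosen one, or all to its
right, have turned out inadmissible. Exactly one of the two happens.

Let $l(x)=n_k$, and let $z$ be a complete or incomplete block following $x$. A complete
block $y$ is \emph{left} of $z$ if it has a $0$ at the first position where the two
differ, and \emph{right} of $z$ if it has a $1$ there. Call $z$ \emph{outer} if $xy$ is
inadmissible for all $y$ left of $z$, or for all $y$ right of $z$. Let $S$ be the set
of strings all of whose blocks, including an incomplete last one, are outer. Then $S$
is r.e., is closed under prefixes, and contains all prefixes of $\omega$.

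Suppose block $k$ of $\omega$ is the leftmost choice $y$, and $y_j=0$ for some $j>k+2$.
Then $y$ is left of $y_{<j}1$, and the rightmost choice is right of it. So $y_{<j}1$ is
not outer, and this position is counted in (\ref{tree}). Symmetrically, in a rightmost
block all ones after the first $k+2$ positions are counted. By the strong law, block
$k$ contains $(\frac12+o(1))\cdot3\cdot4^k$ zeros and asymptotically as many ones. For
large $k$ it therefore contributes at least $4^k$ positions. For
$n_{k+1}\leq n<n_{k+2}$ this gives $T_n^{\nu_S}(\omega)\geq4^k/2\geq n/32$. Now apply
(\ref{RT}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thHalt}$(iv)$]
Choose a computable sequence $0=n_0<n_1<...$ with $g(n_e)\geq8^e$ for $e\geq1$. Let $P$
be a nonempty effectively closed set of M.L.\ random sequences. Let $Q_e$ be the
effectively closed set of oracles with which program $e$ does not halt on input $e$.
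For a bit string $u=u_0...u_e$ put $P_u:=P\cap\bigcap_{j:u_j=1}Q_j$, and let
$P_\epsilon:=P$.

We define bits $b_e$ and the sequence $\omega$ together. Suppose $[\omega_{1:n_e}]$
meets $P_{b_0...b_{e-1}}$. Let $b_e:=1$ if it also meets $P_{b_0...b_{e-1}}\cap Q_e$,
and $b_e:=0$ otherwise. Let $\omega_{1:n_{e+1}}$ be the leftmost extension of length
$n_{e+1}$ whose cylinder meets $P_{b_0...b_e}$. The construction is computable from
$0'$. The limit $\omega$ lies in every $P_{b_0...b_e}$, and $\omega\in Q_e$ iff
$b_e=1$. So $\omega$ is M.L.\ random and low.

For $u=u_0...u_e$, let $S_u$ consist of all $x$ with $l(x)\leq n_{e+1}$ such that
\[
  x_t=1\ \mbox{ and }\ n_j<t\leq n_{j+1}\qquad\mbox{imply}\qquad
  [x_{<t}0]\cap P_{u_0...u_j}=\emptyset.
\]
These sets are closed under prefixes, and by compactness they are uniformly r.e. Hence
$\nu:=\sum_{u\neq\epsilon}4^{-l(u)}\nu_{S_u}$ is an enumerable semimeasure. Take
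$u=b_0...b_e$. Then $\omega_{1:n_{e+1}}\in S_u$, since we chose leftmost extensions.
If $t\leq n_{e+1}$ and $\omega_t=0$, then $\omega_{<t}1\notin S_u$, as $\omega$ itself
shows. For large $n$ at least $n/3$ of the first $n$ bits are zeros. So for large $e$
and $n_e<n\leq n_{e+1}$, (\ref{tree}) and (\ref{RT}) give
\[
  R_n\;\geq\;\kappa\,4^{-e-1}n/6\;\geq\;8^{-e}n\;\geq\;n/g(n).
\]
\end{proof}

\section{Relation to Other Randomness Concepts}\label{secOther}

A sequence is \emph{2-random} if it is M.L.\ random relative to $0'$. It is
\emph{weakly 2-random} if it lies in no null $\Pi^0_2$ set. It is \emph{density
random} if every enumerable martingale converges along it; see \cite{MNZ16} for
equivalent forms. The next theorem and Theorem \ref{thConv}$(ii)$ give
\begin{center}\small
\fbox{2-random} $\Rightarrow$ \fbox{N.\ random} $\Rightarrow$
\fbox{density random} $\Rightarrow$ \fbox{M.L.\ random}
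\end{center}
The first two arrows cannot be reversed. For the second this is because weakly
2-random sequences are density random \cite{MNZ16}.

\begin{theorem}[Position of normalized randomness]\label{thOther}
For the fair coin the following holds:
\begin{itemize}
\item[$i)$] Every 2-random sequence is N.\ random. Some N.\ random sequence is
  computable from $0'$, and hence is not weakly 2-random.
\item[$ii)$] Some weakly 2-random sequence is not N.\ random.
\item[$iii)$] Some M.L.\ random $\omega$ is not N.\ random, although
  $M(a|\omega_{<t})\to\frac12$ for both $a$.
\item[$iv)$] Let $A$ be an oracle. All sequences that are M.L.\ random relative to $A$
  are N.\ random iff all of them are 2-random.
\end{itemize}
In particular, N.\ randomness is not M.L.\ randomness relative to any oracle.
\end{theorem}

\noindent The last sentence follows from $(i)$ and $(iv)$. Part $(iii)$ shows that
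finite total error in Theorem \ref{thChar} is a stronger demand than convergence. The
oracles in $(iv)$ are those called LR-hard. So although there are approximable N.\
random sequences, an oracle that guarantees N.\ randomness must be as strong, for
testing randomness, as the halting problem. The proof encodes a summable series by
independent events, a technique we take from \cite{KMS12}.

\begin{proof}[Proof of $(i)$--$(iii)$]
$(i)$ The measure $\Mn$ is computable from $0'$, so the Solomonoff prior with oracle
$0'$ dominates it. The first claim follows from Theorem \ref{thML} relative to $0'$.
For the second, use $0'$ to find successive bits with
$\Mn(\omega_t|\omega_{<t})<\frac12(1+2^{-t})$. Then
$D(\omega)\leq\prod_t(1+2^{-t})<\infty$. A singleton computable from $0'$ is a null
$\Pi^0_2$ set.

$(ii)$ List the countably many null $\Pi^0_2$ sets. We build nonempty effectively
closed sets $P_0\supseteq P_1\supseteq...$ of M.L.\ random sequences. By Lemma
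\ref{lemLeft}, the leftmost point of $P_k$ has a prefix $x$ such that $T_\infty>k$ on
$[x]$. The set $P_k\cap[x]$ has positive measure. Write the $k$-th null set as
$\bigcap_nG_n$ with $G_n$ effectively open. Then
$P_{k+1}:=(P_k\cap[x])\setminus G_n$ is nonempty for some $n$. By compactness
$\bigcap_kP_k$ has a point. It is weakly 2-random and has $T_\infty=\infty$.

$(iii)$ For a string $x$ and a rational $c>d(x)$, let $S(x,c)$ be the set of
$y\succeq x$ with $d(z)<c$ for all $x\preceq z\preceq y$. Start with
$(x,c)=(\epsilon,2)$. At stage $k$, let $r\geq w_\lambda$ be the infimum of $d$ on
$S(x,c)$. Choose $y\in S(x,c)$ and rationals $c',c''$ with
\[
  d(y)<c''<c'<\min\{c,\ r+2^{-k}\}.
\]
Consider the sequences $\alpha\in[y]$ with $d(z)\leq c''$ for all prefixes
$z\succeq y$. They are M.L.\ random and form an effectively closed set. This set is
nonempty, because every string has a child on which $d$ is no larger. By Lemma
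\ref{lemLeft}, its leftmost point has a prefix $x'$, longer than $y$, such that
$T_\infty>k$ on $[x']$. Continue with the pair $(x',c')$.

The limit $\omega$ has $d<2$ along it and $T_\infty(\omega)=\infty$. With the data of
stage $k$, every prefix $z\succeq y$ of $\omega$ lies in $S(y,c')\subseteq S(x,c)$, so
$d(z)<r+2^{-k}$. Both children of $z$ have $d(za)\geq r$, since either
$za\in S(x,c)$ or $d(za)\geq c$. Therefore
\[
  M(a|z)\;=\;\frac{d(za)}{2d(z)}\;\geq\;\frac12\cdot\frac{w_\lambda}{w_\lambda+2^{-k}}
  \qquad\mbox{for }a=0,1.
\]
These two numbers have sum at most $1$, so both tend to $\frac12$ along $\omega$.
\end{proof}

\begin{proof}[Proof of $(iv)$]
One direction follows from $(i)$. For the other, assume that every sequence that is
M.L.\ random relative to $A$ is N.\ random. We show that $K^A\leq K^{0'}+O(1)$. By
Theorem \ref{thML}, relativized, this proves the claim.

\emph{Step 1: a co-r.e.\ family of blocks.}
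The set $E:=\{(z,k):k\geq1,\ K^{0'}(z)\leq k\}$ is $\Sigma^0_2$, and
$\sum_{(z,k)\in E}2^{-k}\leq2$. There are uniformly r.e.\ sets $W_{z,k}$ such that
$(z,k)\in E$ iff $W_{z,k}$ is finite. Let $F$ be the set of triples $(z,k,s)$ for
which $s$ is the last stage at which $W_{z,k}$ receives a new element, with $s=0$ if it
never does. The complement of $F$ is r.e. Moreover $F$ contains one triple for each
pair in $E$, and no others.

Identify the triples $(z,k,s)$ with $k\geq1$ computably with the natural numbers $i$.
Cut the positions of a sequence into consecutive blocks, where block $i=(z,k,s)$ has
length $k$. Let $B_i$ and $B_i'$ be the events that this block reads $0^k$ and
$0^{k-1}1$, respectively. Both have probability $p_i:=2^{-k}$, and
$\sum_{i\in F}p_i\leq2$.

\emph{Step 2: a closed set on which the defect is bounded.}
Take a nonempty $A$-effectively closed set of sequences that are M.L.\ random relative
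to $A$. It is covered by the closed sets $\{T_\infty\leq c\}$, $c=1,2,...$ By Baire's
theorem, its intersection $C$ with some cylinder is nonempty and has $T_\infty$ bounded
on it. The set $C$ is $A$-effectively closed, so $\lambda(C)>0$. Remove finitely many
elements from $F$ so that $\sum_{i\in F}p_i<\lambda(C)$.

Let $Z$ be the complement of $\bigcup_{i\in F}B_i'$. Then $\lambda(C\cap Z)>0$. Let $S$
be the set of strings in which no complete block $i\in F$ shows the pattern of $B_i'$.
This set is r.e.\ and closed under prefixes. Put
\[
  H(\alpha):=\#\{i\in F:\alpha\in B_i\}.
\]
If $\alpha\in Z\cap B_i$ and $i\in F$, then the last position of block $i$ is counted
in (\ref{tree}). Hence $H\leq2T_\infty^{\nu_S}$ on $Z$, and by Lemma \ref{lemT}$(a)$,
$H$ is bounded on $C\cap Z$.

\emph{Step 3: $C$ is thin inside the events $B_i$.}
Let $h$ be the largest number for which $C\cap Z\cap\{H=h\}$ has positive measure. By
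the Lebesgue density theorem, this set contains a point $\alpha$ at which $C$ has
density one. Choose a prefix $x$ of $\alpha$ consisting of the blocks $i<m$, with $m$
so large that $x$ includes the $h$ blocks counted by $H(\alpha)$, and
\[
  \lambda(C|x)>\tfrac34,\qquad \sum_{j\in F,\ j\geq m}p_j<\tfrac14 .
\]
Let $i\in F$ and $i\geq m$. On $[x]\cap B_i$ we have $H>h$. So almost every point of
$C\cap[x]\cap B_i$ is outside $Z$, and hence lies in some $B_j'$ with $j\in F$,
$j\geq m$ and $j\neq i$. These events are independent of $[x]\cap B_i$. It follows that
$i$ belongs to
\[
  J:=\{i\geq m:\ \lambda(C\,|\,[x]\cap B_i)<\tfrac14\}.
\]
The set $J$ is r.e.\ in $A$, because $C$ is $A$-effectively closed.

\emph{Step 4: $J$ has finite weight.}
Under $\lambda(\cdot|x)$ the functions $\varphi_i:=(1_{B_i}-p_i)/\sqrt{p_i(1-p_i)}$,
$i\geq m$, are orthonormal. For $i\in J$,
\[
  |\langle1_C,\varphi_i\rangle|
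  \;=\;\sqrt{\frac{p_i}{1-p_i}}\;\big|\lambda(C\,|\,[x]\cap B_i)-\lambda(C|x)\big|
  \;\geq\;\tfrac12\sqrt{p_i}.
\]
Bessel's inequality gives $\sum_{i\in J}p_i\leq4$. Therefore
\[
  q(z):=\tfrac14\sum_{k,s:\,(z,k,s)\in J}2^{-k}
\]
is enumerable relative to $A$ and has sum at most $1$. Since $J$ contains all but
finitely many elements of the original $F$, we have $q(z)\geq2^{-K^{0'}(z)-3}$ for all
but finitely many $z$. The coding theorem relative to $A$ now gives
$K^A\leq K^{0'}+O(1)$.
\end{proof}

\section{Conclusions}\label{secConc}

Normalizing Solomonoff's prior changes which sequences it regards as random. For every
computable measure the new class is machine independent, and it consists of the M.L.\
random sequences with finite total relative entropy error. On this class the
convergence statements hold that are false for M.L.\ randomness. For the fair coin, the
sequences that are lost include all M.L.\ random ones that compute the halting problem,
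and an exponential gain of $\Mn$ over $M$ is possible only on these.

Two questions about Theorem \ref{thChar}$(iv)$ are left open. We do not know whether,
for the fair coin, finiteness of $\sum_t\KL_t$ by itself implies M.L.\ randomness. We
also do not know whether relative entropy can be replaced by the squared error of
Solomonoff's original bound. Theorem \ref{thOther}$(iii)$ shows only that mere
convergence is not enough. All our results concern Solomonoff priors, and we make no
claim about semimeasures that are dominant without being universal mixtures.

\end{document}
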